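\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\blk}{\mathrm{block}}

\title{Managing Temporal Resolution in Policy Optimization:\\ The Optimal Data Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feedback controller can run much faster than its state is recorded, so a learner with a limited data budget must decide when to look. We determine how much this freedom is worth in policy optimization, over all algorithms and all adaptive sampling schedules, for finite Markov decision processes with resets. With $S$ states, $A$ actions and effective horizon $H$, learning from one-step transitions requires a budget linear in $H$. We show that for every integer $k\ge1$, $(SA)^{O(2^k)}H^{1/k}/\eps^2$ recorded states suffice to find an $\eps$-optimal policy, and that the exponent of $SA$ must grow as $2^{(1+o(1))k}$. When $x=\log H/\log(SA)\to\infty$ and there are at least $H$ deterministic policies, the minimax budget is $H^{(1+o(1))/\log_2x}$. Thus managing temporal resolution removes every fixed power of the horizon, but no algorithm achieves a budget polynomial in $S$, $A$ and $\log H$. The characterization holds in continuous and in discrete time.
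\end{abstract}

\section{Introduction}

In many applications of reinforcement learning (RL), acting is cheap and recording is expensive. An embedded controller reacts thousands of times per second while its telemetry reports only occasionally. A patient follows a treatment rule every day and is examined a few times a year. Zhang et al.~\cite{source} formalized this situation by fixing a \emph{data budget} $B$, the number of recorded states, and treating the step-size $h$ between records as a design variable. For Monte-Carlo policy evaluation in linear quadratic systems they computed the error exactly and derived the best step-size. They left open what happens for other estimators, for adaptive schedules, for nonlinear systems and for policy optimization.

We address these four questions together in finite Markov decision processes (MDPs): \emph{how many states must be recorded to learn a good policy, if the temporal resolution is managed as well as possible?} The central parameter is the effective horizon $H$, measured in units of the fastest time scale of the system. Fine sampling reveals every transition, but needs about $H$ records to catch a slow one. Coarse sampling reveals slow transitions, but misses the short-lived states between records, and the actions taken there may determine the value.

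We make two main contributions. The first is an algorithm whose budget is $\mathrm{poly}(S,A)\,H^\alpha/\eps^2$ for any fixed $\alpha>0$, with no mixing or structural assumption. The second is a lower bound, valid for all algorithms and schedules, that matches it up to a factor $1+o(1)$ in the exponent. We also show that a polynomial dependence on $H$ returns if the learner gives up resets or uses only a bounded number of step-sizes. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Access to the system & Recorded states & Reference\\
\midrule
Resets, one-step transitions & $\tilde\Theta(H)$ & \cite{azar,li20}\\
No resets, any schedule & $\Omega(H/\log H)$ & Theorem~\ref{thm:restricted}\\
Resets, $m$ fixed step-sizes & $\Omega(H^{1/(m+1)}/\log H)$ & Theorem~\ref{thm:restricted}\\
Resets, any schedule & $H^{(1+o(1))/\log_2\log H}$ & Corollary~\ref{cor:main}\\
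\bottomrule
\end{tabular}
\caption{Minimax budget at constant accuracy, for $SA=\mathrm{polylog}(H)$ and $S\ge2\log_2H+3$.}
\label{tab}
\end{table}

\subsection{Related Work}

With a generative model and values normalized to $[0,1]$, the minimax number of one-step transitions is $\tilde\Theta(SAH/\eps^2)$ \cite{azar,li20}. Jiang and Agarwal~\cite{jiang} asked whether long horizons are inherently harder when data are counted in episodes. A line of work has removed the horizon from that count \cite{wang,lwy,zjd,zhou}. Each episode, or batch of queries, still contains $H$ recorded transitions. We count the records themselves.

In continuous time, Treven et al.~\cite{treven} learn when to sense and act, and Zhao et al.~\cite{pure,ctmle} measure the state at random times. The guarantees of \cite{pure} count measurements, but concern Lipschitz diffusions and grow exponentially with the horizon. Those of \cite{ctmle} depend on the squared gaps between measurements and on an eluder dimension. Gao and Zhou~\cite{gao} bound the regret in finite continuous-time MDPs with observed trajectories. Discretization and statistical errors in policy evaluation for diffusions are analyzed in \cite{phibe,mou}. We know of no earlier bound for general finite MDPs that is polynomial in $SA$ and uses $H^{1-\Omega(1)}$ records.

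Several of our tools are classical. The stability of Markov chains under relative perturbations goes back to O'Cinneide~\cite{ocinneide}, and we derive it from the matrix-forest theorem~\cite{forest}. Separating rare transitions from those known to relative accuracy is used, at a single time scale, in \cite{lwy,zjd}. Our algorithm samples from the region of disagreement \cite{cal}, and its analysis uses barycentric spanners~\cite{ak} and Clarkson's sampling argument~\cite{clarkson}. Combination locks are standard hard instances in RL \cite{kakade}. The new ingredients are a low-degree approximation across time scales (Proposition~\ref{prop:poly}) and a lock that remains hidden at every temporal resolution (Appendix~\ref{app:counter}).

\section{Policy Optimization in Continuous-Time Markov Decision Processes}\label{sec:setting}

A \emph{generator} is a square matrix with nonnegative off-diagonal entries and zero row sums. A model $M$ with $S\ge2$ states and $A\ge2$ actions consists of an $S\times S$ generator $Q^a$ for each action $a$. We choose the unit of time so that $|Q^a(s,s)|\le1$. The reward $r(s,a)\in[0,1]$ is known, and the discount rate is $1/H$ with $H\ge2$.

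A policy $\pi(a\mid s)$ induces a Markov chain with generator $Q^\pi(s,y)=\sum_a\pi(a\mid s)Q^a(s,y)$ and reward $r^\pi(s)=\sum_a\pi(a\mid s)r(s,a)$. Its transition matrix at an independent exponential time of mean $\tau$ is
\[
R^\pi(\tau)=(I-\tau Q^\pi)^{-1}.
\]
The normalized value is
\[
V^\pi=\int_0^\infty \tfrac1He^{-t/H}e^{tQ^\pi}r^\pi\,dt=R^\pi(H)\,r^\pi\in[0,1]^S.
\]
Some deterministic policy maximizes all coordinates of $V^\pi$. A policy is \emph{$\eps$-optimal} if it is within $\eps$ of this maximum at every state.

\paragraph{Data Budget}
In one \emph{query}, the learner chooses a state $s$, a policy $\pi$ and a step-size $h\ge0$. The system runs from $s$ under $\pi$ for time $h$, and the final state is recorded. All choices may be random and may depend on earlier records. Taking $s$ to be the last recorded state continues a trajectory, so uniform sampling of episodes is a special case. As in \cite{source}, the controller is a memoryless feedback that keeps acting between records, and only records are charged.

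Let $B^*=B^*(S,A,H,\eps)$ be the least number of queries with which some learner returns an $\eps$-optimal policy with probability at least $2/3$, for every model and reward.

One record at an exponential time of mean $H$ gives an unbiased estimate of $V^\pi(s)$. Evaluating every deterministic policy separately therefore costs $A^S\mathrm{poly}(S,A)/\eps^2$, whatever the horizon. Our interest is in the regime $A^S\ge H$, where this enumeration is of no help.

\section{Characterizing the Data Budget}

\subsection{Upper Bound}

\begin{theorem}[Budget with managed resolution]\label{thm:upper}
There is an absolute constant $C$ such that for all integers $k\ge1$ and all $\eps\in(0,1]$,
\[
B^*\le (SA)^{C2^k}\,\frac{H^{1/k}}{\eps^2}.
\]
\end{theorem}

The algorithm uses the time scales $K^0,\dots,K^J$, where $J=k(k+1)$ and $K=H^{1/J}$. Write $R_j^\pi=R^\pi(K^j)$, and let $\|\cdot\|$ be the maximum absolute row sum. To \emph{test} a policy $\pi$ is to form empirical estimates $\hat R_0^\pi,\dots,\hat R_J^\pi$, using $n$ queries with exponential step-sizes for each row. A model is \emph{consistent} if, for every test made so far,
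\[
\Big|\sqrt{R_j^\pi(s,y)}-\sqrt{\hat R_j^\pi(s,y)}\Big|\le\xi\qquad\text{for all }j,s,y.
\]
A deterministic policy $\pi$ is \emph{undecided} if two consistent models give matrices $R_J^\pi$ at distance greater than $\eps$. The parameters $n,\xi,D$ are specified in Appendices~\ref{app:pert} and~\ref{app:upper}.
\begin{enumerate}
\item Test the $A$ constant policies.
\item Repeat $\lceil S\log_2A\rceil+3$ times: if any policy is undecided, draw $2D$ undecided policies independently and uniformly, and test them.
\item Return an optimal deterministic policy of any consistent model, or any policy if no model is consistent.
\end{enumerate}

The reason that few tests suffice is as follows. Passing from one time scale to the next can multiply additive errors by $K$, but it multiplies relative errors only by $O(S)$. The difficulty therefore lies in transitions too rare to be estimated to relative accuracy, with probability below roughly $H^{-1/k}$. When the time scale grows by a factor $H^{1/k}$, a succession of two rare transitions can become as likely as one was before. This doubling can occur only $k$ times. We prove that the errors of all policies are governed by polynomials of degree $O(2^k)$ in the unknown rates. These polynomials lie in a space of dimension $(SA)^{O(2^k)}$, and it is enough to test policies that span it.

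\subsection{Lower Bound}

\begin{theorem}[Lower bound for all schedules]\label{thm:lower}
Let $k\ge1$ be an integer with $2^k<S$, let $W=\lfloor(S-1)/2^k\rfloor$, and let $\eps\le1/8$. Then
\[
B^*+8\ \ge\ \min\Big\{\frac{(H/S)^{1/(k+1)}}{20\cdot4^k},\ \frac{\big(W(A-1)\big)^{2^k}}{3}\Big\}.
\]
\end{theorem}

The hard instance is a binary counter that must reach $2^k$. It advances at a small rate $\delta$, provided the policy makes the correct choice at the current count. Its digits $0,\dots,j$ are erased at rate $\delta^j$, for each $j<k$. If all $2^k$ choices are correct, the counter reaches its target in time about $\delta^{-(k+1)}$. Partial progress, however, shows up in a record with probability at most $2k\delta$, from every initial state and at every step-size. The learner must either make about $1/\delta$ records or guess all choices at once. The proof is in Appendix~\ref{app:counter}.

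\subsection{The Trade-off}

Optimizing over $k$ in the two theorems determines the exponent of the budget, including its leading constant.

\begin{corollary}[Optimal data budget]\label{cor:main}
Fix $\eps\in(0,1/8]$ and let $x=\log H/\log(SA)$. As $x\to\infty$, uniformly over all $S,A,H$ with $A^S\ge H$,
\[
B^*=H^{(1+o(1))/\log_2x}.
\]
If in addition $SA\le\exp((\log H)^{o(1)})$, then $B^*=H^{(1+o(1))/\log_2\log H}$.
\end{corollary}

Taking $A=2$ and $S=\lceil\log_2H\rceil$ shows that $B^*$ is not bounded by any polynomial in $S$, $A$ and $\log H$. The horizon-free guarantees known for episodes thus have no counterpart for recorded states. The next corollary gives the price of each reduction in the power of $H$.

\begin{corollary}[Horizon versus system size]\label{cor:trade}
Fix $\eps\in(0,1/8]$ and $\alpha\in(0,1/3]$. Let $d(\alpha)$ be the infimum of all $d$ such that $B^*=O((SA)^dH^\alpha)$. Then
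\[
\tfrac{\alpha}{8}\,2^{1/\alpha}\le d(\alpha)\le 2C\,2^{1/\alpha}.
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\subsection{Restricted Schedules}

Our algorithm resets the system to arbitrary states and mixes many time scales. Both features are needed.

\begin{theorem}[No resets, or few step-sizes]\label{thm:restricted}
Let $\ell=\lceil2\log_2H\rceil$, $S\ge\ell+2$ and $\eps\le1/8$. Suppose that a learner returns an $\eps$-optimal policy with probability at least $2/3$ on every instance, using $B$ queries.
\begin{enumerate}
\item[(a)] If every query starts from a fixed initial state or from the last recorded state, then $B+8\ge H/(8\ell)$.
\item[(b)] If all step-sizes belong to a set of $m$ numbers fixed in advance, then $B+8\ge H^{1/(m+1)}/(24\ell)$.
\end{enumerate}
\end{theorem}

In particular, a single step-size costs $\tilde\Omega(\sqrt H)$ records, however well it is tuned to $S$, $A$, $H$ and $B$. The proof is in Appendix~\ref{app:restricted}.

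\section{From Continuous to Discrete Time}

Consider a discrete-time MDP with transition matrices $P^a$, discount factor $\gamma=H/(H+1)$ and normalized value $(1-\gamma)(I-\gamma P^\pi)^{-1}r^\pi$. A query now runs a policy for an integer number $h$ of steps and records the last state. The usual generative model is the case $h=1$.

\begin{corollary}[Discrete time]\label{cor:discrete}
In this setting Theorem~\ref{thm:upper} and Corollary~\ref{cor:main} hold unchanged. Theorem~\ref{thm:lower} holds with the exponent $1/(k+1)$ replaced by $1/(k+2)$.
\end{corollary}

The linear dependence on $H$ in the generative model is therefore a consequence of observing one step at a time. The proof is in Appendix~\ref{app:cor}.

\section{Conclusions}

We have determined the exponent of the minimax data budget for policy optimization when the learner controls the temporal resolution. With resets, step-sizes spread over a geometric range of scales reduce the dependence on the horizon below every fixed power. A binary counter shows that the remaining dependence cannot be removed.

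The result has several limitations. It is information-theoretic: we do not know how to sample undecided policies efficiently, and the constant $C$ is large. The budget counts records and not running time, although each query of our algorithm has expected duration at most $H$. Finally, the proof uses finiteness of the state space, and an extension to function approximation remains open.

\begin{thebibliography}{99}\small
\bibitem{ak} B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.
\bibitem{azar} M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning} 91, 2013.
\bibitem{bh} A. D. Barbour and P. Hall. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.} 95, 1984.
\bibitem{forest} P. Chebotarev and R. Agaev. Forest matrices around the Laplacian matrix. \emph{Linear Algebra Appl.} 356, 2002.
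\bibitem{clarkson} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 1995.
\bibitem{cal} D. Cohn, L. Atlas and R. Ladner. Improving generalization with active learning. \emph{Machine Learning} 15, 1994.
\bibitem{gao} X. Gao and X. Y. Zhou. Square-root regret bounds for continuous-time episodic Markov decision processes. arXiv:2210.00832.
\bibitem{jiang} N. Jiang and A. Agarwal. Open problem: the dependence of sample complexity lower bounds on planning horizon. COLT, 2018.
\bibitem{kakade} S. Kakade. \emph{On the Sample Complexity of Reinforcement Learning}. PhD thesis, University College London, 2003.
\bibitem{li20} G. Li, Y. Wei, Y. Chi, Y. Gu and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. NeurIPS, 2020.
\bibitem{lwy} Y. Li, R. Wang and L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. arXiv:2111.00633.
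\bibitem{mou} W. Mou. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297.
\bibitem{ocinneide} C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.} 65, 1993.
\bibitem{treven} L. Treven, B. Sukhija, Y. As, F. D\"orfler and A. Krause. When to sense and control? A time-adaptive approach for continuous-time RL. arXiv:2406.01163.
\bibitem{wang} R. Wang, S. S. Du, L. F. Yang and S. Kakade. Is long horizon RL more difficult than short horizon RL? NeurIPS, 2020.
\bibitem{source} Z. Zhang, J. Kirschner, J. Zhang, F. Zanini, A. Ayoub, M. Dehghan and D. Schuurmans. Managing temporal resolution in continuous value estimation: a fundamental trade-off. NeurIPS, 2023. arXiv:2212.08949.
\bibitem{zjd} Z. Zhang, X. Ji and S. S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. arXiv:2203.12922.
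\bibitem{ctmle} R. Zhao, Y. Yu, R. Wang, C. Huang and D. Zhou. Instance-dependent continuous-time reinforcement learning via maximum likelihood estimation. arXiv:2508.02103.
\bibitem{pure} R. Zhao, Y. Yu, A. Y. Zhu, C. Yang and D. Zhou. Sample and computationally efficient continuous-time reinforcement learning with general function approximation. arXiv:2505.14821.
\bibitem{zhou} R. Zhou, Z. Zhang, M. Fazel and S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.
\bibitem{phibe} Y. Zhu. PhiBE: a PDE-based Bellman equation for continuous time policy evaluation. arXiv:2405.12535.
\end{thebibliography}

\appendix

\section{Perturbation Calculations}\label{app:pert}

The norm $\|\cdot\|$ is submultiplicative and equals one on stochastic matrices. With $J=k(k+1)$ and $K=H^{1/J}$, set
\begin{gather*}
\sigma=128S,\qquad D=(S^2A)^{24\cdot2^k},\qquad \eta_1=\frac{\eps}{8\sigma^J},\qquad \eta_0=\frac{\eta_1}{4D},\\
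\theta=\frac1{64S^2D\sigma^J(9K)^{k+1}},\qquad \xi=\frac{\eta_0\sqrt\theta}{4},\qquad \rho=(2S\theta\eps)^{-1/(k+1)}.
\end{gather*}
Note that $\rho\ge9K$.

In this appendix we fix the true model $M^*$ and a deterministic policy $\pi$, which we omit from the notation. Starred quantities refer to $M^*$ and unstarred ones to a candidate model $M$. The matrix $G_j=R_j-I$ is a generator. For any generator $G$, define
\[
\Phi(G)=\big(I-(K-1)G\big)^{-1},\qquad \Psi(G)=\frac{K}{K-1}\big(\Phi(G)-I\big).
\]
Then $\Phi(G)$ is stochastic and $\Psi(G)$ is a generator. Two generators are \emph{$\alpha$-close} if $e^{-\alpha}G'(s,y)\le G(s,y)\le e^{\alpha}G'(s,y)$ for all $s\ne y$.

\begin{lemma}[Change of time scale]\label{lem:scale}
We have $G_{j+1}=\Psi(G_j)$. If $G$ and $G'$ are $\alpha$-close, then $\Psi(G)$ and $\Psi(G')$ are $2S\alpha$-close.
\end{lemma}
\begin{proof}
We have $I-(K-1)G_j=KI-(K-1)R_j=R_j(I-K^{j+1}Q)$. Hence
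\[
\Phi(G_j)=R_{j+1}(I-K^jQ)=(1-1/K)R_{j+1}+I/K,
\]
which is the first claim.

For the second, consider spanning forests on the states with edges directed towards the roots. Give each forest the weight $\prod(K-1)G(s',y')$, with the product taken over its edges. The matrix-forest theorem~\cite{forest} states that $\Phi(G)(s,y)$ is the total weight of the forests in which $s$ has root $y$, divided by the total weight of all forests. A forest has fewer than $S$ edges, so replacing $G$ by $G'$ changes each total by a factor in $[e^{-S\alpha},e^{S\alpha}]$.
\end{proof}

Call a pair $s\neq y$ \emph{rare at level $j$} if $G_j^*(s,y)\le\theta$. Let $\cP_j$ be the linear map on matrices that keeps the rare entries, sets the other off-diagonal entries to zero, and chooses the diagonal to make all row sums zero. Then $\|\cP_jX\|\le2\|X\|$. Define generators
\[
Z_0=G_0,\qquad \bar Z_j=G_j^*+\cP_j(Z_j-G_j^*),\qquad Z_{j+1}=\Psi(\bar Z_j).
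\]
This recursion propagates only the errors in rare entries. For $s\ne y$, let
\[
u_j(s,y)=\frac{G_j(s,y)-G_j^*(s,y)}{G_j^*(s,y)+\theta},\qquad
\tilde u_j(s,y)=\frac{Z_j(s,y)-G_j^*(s,y)}{G_j^*(s,y)+\theta}.
\]
We say that $M$ is \emph{$\eta$-accurate below level $j$} if $|u_i(s,y)|\le\eta\sigma^i$ for all $i<j$ and $s\ne y$.

\begin{lemma}[Discarding relative errors]\label{lem:surrogate}
Let $j\le J$ and $\eta\le\eta_1$, and let $M$ be $\eta$-accurate below level $j$.
\begin{enumerate}
\item[(a)] For $i\le j$, we have $|u_i-\tilde u_i|\le\eta\sigma^i/4$ at every entry where $\min(|u_i|,|\tilde u_i|)\le1$.
\item[(b)] For $i<j$, we have $\|\cP_i(Z_i-G_i^*)\|\le\frac12\rho^{-(k+1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show by induction that $Z_i$ and $G_i$ are $\alpha_i$-close for $i\le j$, where $\alpha_i=\eta\sigma^i/16$. This is clear for $i=0$. Suppose it holds for some $i<j$. At a rare entry $\bar Z_i$ equals $Z_i$. At any other off-diagonal entry it equals $G_i^*>\theta$, and there $|G_i/G_i^*-1|\le2\eta\sigma^i\le1/4$. Hence $\bar Z_i$ and $G_i$ are $4\eta\sigma^i$-close. Lemma~\ref{lem:scale} completes the step, because $8S\eta\sigma^i=\alpha_{i+1}$.

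It follows that, entrywise,
\[
|u_i-\tilde u_i|\le(e^{\alpha_i}-1)\frac{\min(G_i,Z_i)}{G_i^*+\theta}\le2\alpha_i\big(1+\min(|u_i|,|\tilde u_i|)\big),
\]
which gives (a). For $i<j$ we have $|u_i|\le\eta\sigma^i\le\eps/8$, so $|\tilde u_i|\le\eps/4$ by (a). Each rare entry of $Z_i-G_i^*$ is therefore at most $\theta\eps/2$ in absolute value. The norm in (b) is thus at most $S\theta\eps=\frac12\rho^{-(k+1)}$.
\end{proof}

The following function tracks the growth of degrees. It is responsible for the base $2$ in Theorem~\ref{thm:upper}.

\begin{lemma}\label{lem:phi}
For $t\ge0$ let $\varphi(t)=\lfloor t\rfloor+2^{t-\lfloor t\rfloor}-1$. Then $\varphi$ is increasing and superadditive, and $2t/3\le\varphi(t)\le t$. Moreover, $\varphi(t+c)\le2^c\varphi(t)$ for $t\ge1$ and $c\ge0$.
\end{lemma}
\begin{proof}
Let $f,f'$ be the fractional parts of $t,t'$. The difference $\varphi(t+t')-\varphi(t)-\varphi(t')$ equals $(2^f-1)(2^{f'}-1)$ if $f+f'<1$, and $(2-2^f)(2-2^{f'})/2$ otherwise. Both are nonnegative. The linear bounds follow from $f\ln2\le2^f-1\le f$. Finally, $\varphi$ is continuous, and between integers $\varphi'(t)=2^f\ln2$. This is positive, and it is at most $\varphi(t)\ln2$ when $t\ge1$.
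\end{proof}

\begin{proposition}[Low-degree approximation]\label{prop:poly}
For every $j\le J$ and $s\ne y$ there is a polynomial $p_{j,s,y}$ of degree at most $24\cdot2^k$ in the transition rates of $M$, with coefficients determined by $M^*$, $\pi$ and the parameters above, that has the following property. Suppose that
\begin{equation}\label{eq:init}
\max_a\|Q^a-Q^{*a}\|\le36S\xi
\end{equation}
and that $M$ is $\eta$-accurate below level $j$ for some $\eta\in[\eta_0,\eta_1]$. If $|u_j(s,y)|\le1/2$ or $|p_{j,s,y}(M)|\le1/2$, then
\[
|u_j(s,y)-p_{j,s,y}(M)|\le\eta\sigma^j/2 .
\]
\end{proposition}

\begin{proof}
\textbf{(1) Construction.} We expand $Z_i-G_i^*$ in a formal variable $z$, arranged so that the coefficient of $z^w$ will have norm at most $\rho^{-w}$. Let $\Delta=Q^\pi-Q^{*\pi}$, $b=\lceil k/2\rceil$ and $\Phi_i^*=\Phi(G_i^*)$. Define formal series $F_i(z)=\sum_wF_{i,w}z^w$ and $E_i(z)=\sum_wE_{i,w}z^w$ by
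\begin{align*}
F_0(z)&=\sum_{q\ge1}z^{qb}(R_0^*\Delta)^qR_0^*,\\
E_i(z)&=z^{k+1}\sum_{w\le k+1}\cP_iF_{i,w}+\sum_{w>k+1}z^w\,\cP_iF_{i,w},\\
F_{i+1}(z)&=K\sum_{q\ge1}(K-1)^{q-1}\big(\Phi_i^*E_i(z)/z\big)^q\,\Phi_i^*.
\end{align*}
Since $E_i(z)/z$ has no constant term, each coefficient is a finite sum, and its entries are polynomials in the rates of $M$. Put
\[
p_{j,s,y}=\frac{\sum_{w\le2k+2}F_{j,w}(s,y)}{G_j^*(s,y)+\theta}.
\]

\textbf{(2) Degree.} We claim that
\begin{equation}\label{eq:deg}
\deg F_{i,w}\le3\cdot2^{i/k}\varphi(w/k).
\end{equation}
For $i=0$ the degree is at most $w/b\le2w/k\le3\varphi(w/k)$. If \eqref{eq:deg} holds for $F_i$, then it holds for $E_i$, since $\varphi$ is increasing. Each term of $F_{i+1,w}$ is a product of constant matrices and coefficients $E_{i,w_1},\dots,E_{i,w_q}$, where $w_l-1\ge k$ and $\sum_l(w_l-1)=w$. By Lemma~\ref{lem:phi}, its degree is at most
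\[
3\cdot2^{i/k}\sum_l\varphi\Big(\frac{w_l}k\Big)\le3\cdot2^{(i+1)/k}\sum_l\varphi\Big(\frac{w_l-1}k\Big)\le3\cdot2^{(i+1)/k}\varphi\Big(\frac wk\Big).
\]
This proves \eqref{eq:deg}. Since $j/k\le k+1$ and $(2k+2)/k\le4$, we get $\deg p_{j,s,y}\le24\cdot2^k$.

\textbf{(3) Size.} Now let $M$ satisfy the hypotheses. The norm $\|F\|_\rho=\sum_w\rho^w\|F_w\|$ is submultiplicative. We show by induction that for $i\le j$,
\begin{equation}\label{eq:size}
\|F_i\|_\rho\le1/8\qquad\text{and}\qquad F_i(1)=Z_i-G_i^*.
\end{equation}
By \eqref{eq:init} and $b\le(k+1)/2$,
\[
\rho^b\|\Delta\|\le\frac{36S\xi}{\sqrt{2S\theta\eps}}=\frac{9S\eta_0}{\sqrt{2S\eps}}\le\frac19.
\]
Thus $\|F_0\|_\rho\le1/8$, and $F_0(1)$ is the Neumann series for $R_0-R_0^*$.

Assume \eqref{eq:size} for some $i<j$. Then $\sum_{w>k+1}\rho^w\|E_{i,w}\|\le1/4$ and $E_i(1)=\cP_i(Z_i-G_i^*)$. We bound the remaining coefficient by writing it as $E_{i,k+1}=E_i(1)-\sum_{w>k+1}E_{i,w}$. Lemma~\ref{lem:surrogate}(b) gives $\rho^{k+1}\|E_{i,k+1}\|\le1/2+1/4$. Hence $\|E_i\|_\rho\le1$, and
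\[
\|F_{i+1}\|_\rho\le\sum_{q\ge1}(K/\rho)^q\le1/8.
\]
Moreover, $F_{i+1}(1)$ is the convergent Neumann series for $\Psi(G_i^*+E_i(1))-\Psi(G_i^*)$, which equals $Z_{i+1}-G_{i+1}^*$. This proves \eqref{eq:size}.

\textbf{(4) Truncation.} By \eqref{eq:size},
\[
|p_{j,s,y}(M)-\tilde u_j(s,y)|\le\frac{\rho^{-(2k+2)}}{8\theta}=\frac{S^2\theta\eps^2}{2}\le\frac{\eta_0}4.
\]
Either assumption in the statement now implies $\min(|u_j(s,y)|,|\tilde u_j(s,y)|)\le1$. Lemma~\ref{lem:surrogate}(a) gives $|u_j(s,y)-p_{j,s,y}(M)|\le\eta\sigma^j/4+\eta_0/4\le\eta\sigma^j/2$.
\end{proof}

\section{Upper Bound: Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The \emph{features} of a deterministic policy $\pi$ are the polynomials $\sigma^{-j}p^\pi_{j,s,y}$ from Proposition~\ref{prop:poly}. They are used only in the analysis. A model has $S(S-1)A$ rates, so the features of all policies lie in one vector space of dimension at most $(S(S-1)A+1)^{24\cdot2^k}\le D$.

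A list $\mathcal T$ of policies \emph{covers} $\pi$ if every feature of $\pi$ is a linear combination of features of members of $\mathcal T$, with coefficients whose absolute values sum to at most $D$.

\begin{lemma}[Covered policies are decided]\label{lem:cover}
Suppose that the constant policies and all members of $\mathcal T$ have been tested, and that $M^*$ is consistent. If $\mathcal T$ covers $\pi$, then $\pi$ is not undecided.
\end{lemma}
\begin{proof}
Let $M$ be consistent. For a tested policy, corresponding entries $R$ and $R^*$ of $R_j$ and $R_j^*$ satisfy $|\sqrt R-\sqrt{R^*}|\le2\xi$. In particular $\|R_0-R_0^*\|\le4S\xi$. For constant policies, the identity $Q-Q^*=(I-Q^*)(R_0-R_0^*)(I-Q)$ and the bounds $\|I-Q\|,\|I-Q^*\|\le3$ give \eqref{eq:init}. Furthermore, for every tested policy,
\[
|u_j|\le\frac{4\xi\sqrt{R^*}+4\xi^2}{R^*+\theta}\le\frac{2\xi}{\sqrt\theta}+\frac{4\xi^2}{\theta}\le\eta_0 .
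\]
By Proposition~\ref{prop:poly} with $\eta=\eta_0$, all features of tested policies are at most $2\eta_0$ in absolute value at $M$. Since $\mathcal T$ covers $\pi$,
\[
|p^\pi_{j,s,y}(M)|\le2D\eta_0\sigma^j=\eta_1\sigma^j/2\le1/2\qquad\text{for all }j,s,y.
\]
Apply Proposition~\ref{prop:poly} to $\pi$ with $\eta=\eta_1$, successively for $j=0,\dots,J$. Each application gives $|u^\pi_j|\le\eta_1\sigma^j$, which supplies the hypothesis for the next. Thus $|u_J^\pi|\le\eps/8$, and
\[
\|R_J^\pi-R_J^{*\pi}\|\le2\cdot\frac\eps8\,(1+S\theta)\le\frac\eps2.
\]
This holds for every consistent $M$, so any two consistent models differ by at most $\eps$.
\end{proof}

\begin{lemma}[Sampling]\label{lem:sample}
Let $\mathcal U$ be a nonempty set of deterministic policies. A list of $2D$ independent uniform draws from $\mathcal U$ leaves at most $|\mathcal U|/2$ members uncovered in expectation.
\end{lemma}
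\begin{proof}
Draw $2D+1$ policies. Among their features, choose a basis of their span with maximal absolute determinant. By Cramer's rule, each of these features is a combination of the basis with coefficients in $[-1,1]$. The basis comes from at most $D$ of the draws, so at most $D$ draws are not covered by the others. By exchangeability, the last draw is not covered by the first $2D$ with probability at most $D/(2D+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm makes at most $T=A+2D(\lceil S\log_2A\rceil+3)$ tests. Let
\[
n=\big\lceil\xi^{-2}\ln\big(16T(J+1)S^2\big)\big\rceil.
\]
The Kullback--Leibler divergence between Bernoulli laws with means $p'$ and $p$ is at least $(\sqrt{p'}-\sqrt p)^2$. By Chernoff's bound, $M^*$ therefore violates any given consistency constraint with probability at most $2e^{-n\xi^2}$, conditionally on earlier tests. By a union bound, $M^*$ remains consistent throughout with probability at least $7/8$.

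Let $U_t$ be the number of undecided policies after round $t$ if $M^*$ is still consistent, and let $U_t=0$ otherwise. The set of undecided policies can only shrink. Lemmas~\ref{lem:cover} and~\ref{lem:sample} give $\E U_{t+1}\le\E U_t/2$. Since $U_0\le A^S$, the final value is nonzero with probability at most $1/8$.

Hence, with probability at least $3/4$, the true model is consistent and no policy is undecided at the end. The rows of $R_J^\pi-R_J^{*\pi}$ sum to zero and rewards lie in $[0,1]$. The selected model therefore predicts the value of every deterministic policy within $\eps/2$, and its optimal policy is $\eps$-optimal in $M^*$.

The number of queries is at most $T(J+1)Sn$. Since $K^{k+1}=H^{1/k}$,
\[
\xi^{-2}=2^{20}\,9^{k+1}S^2D^3\sigma^{3J}\,H^{1/k}/\eps^2 .
\]
As $J=O(2^k)$, every factor other than $H^{1/k}/\eps^2$ is $(SA)^{O(2^k)}$.
\end{proof}

\section{Lower Bounds}

Each construction consists of models $M_\omega$, indexed by a uniformly random key $\omega$, and a reference model $M_0$. The reward is one at a goal state and zero elsewhere. Unused states are absorbing and cannot be entered.

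\begin{lemma}[Reduction]\label{lem:reduce}
Suppose that for some state $s_0$ and some $\kappa>0$:
\begin{enumerate}
\item[(i)] for each query that the learner can make in $M_0$, the total variation distance between the answers in $M_\omega$ and $M_0$ is at most $\kappa$ on average over $\omega$;
\item[(ii)] each fixed policy has value at most $\kappa$ at $s_0$ in $M_\omega$, on average over $\omega$;
\item[(iii)] in each $M_\omega$, some policy has value at least $1/4$ at $s_0$.
\end{enumerate}
If the learner uses $B$ queries and returns a $1/8$-optimal policy with probability at least $2/3$ in every $M_\omega$, then $B+8\ge2/(3\kappa)$.
\end{lemma}
\begin{proof}
Run the learner in $M_\omega$ and $M_0$ with the same internal randomness, coupling the answers maximally while the histories agree. The run in $M_0$ is independent of $\omega$, so by (i) the runs differ with probability at most $B\kappa$. By (ii) and Markov's inequality, the output in $M_0$ has value at least $1/8$ in $M_\omega$ with probability at most $8\kappa$. By (iii), $2/3\le B\kappa+8\kappa$.
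\end{proof}

\subsection{The Counter Lock: Proof of Theorem~\ref{thm:lower}}\label{app:counter}

Let $L=2^k$, $\delta=(41S/H)^{1/(k+1)}$, $\beta=\delta^{k+1}$ and $\lambda=40WL$. Note that $(H/S)^{1/(k+1)}\le7/\delta$. We may assume that
\begin{equation}\label{eq:delta}
(k+1)\delta\le\frac1{20L},
\end{equation}
since otherwise the first term of the minimum in the theorem is less than $7$.

\paragraph{Construction}
The states are the pairs $(i,d)$, with a \emph{counter} $0\le i<L$ and a \emph{dial} $1\le d\le W$, together with a goal state whose counter is $L$. There are $WL+1\le S$ of them. Let $s_0=(0,1)$. One action is called \emph{turn}. A key is a sequence $\omega=(\omega_0,\dots,\omega_{L-1})$, where $\omega_i=(d_i,a_i)$ consists of a dial position and an action other than turn. There are $N=(W(A-1))^L$ keys.

The model $M_\omega$ is driven by independent Poisson clocks.
\begin{itemize}
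\item \emph{Ticks} have rate $\delta$. At a tick in state $(i,d)$ with action $a$, the counter advances to $i+1$ if $(d,a)=\omega_i$.
\item \emph{Eraser $j$} sets the binary digits $0,\dots,j$ of the counter to zero. Its rate is $\delta^j$ for $0\le j<k$, and $\beta$ for $j=k$.
\item The \emph{dial clock} has rate $\lambda$. If the action is turn, it changes $d$ to $\min(d+1,W)$.
\end{itemize}
Every tick and every eraser also resets the dial to $1$. In $M_0$ the counter never advances, and everything else is the same.

We use the discount rate $\beta$. The total jump rate is at most $\lambda+2\le41S$. Rescaling time by $41S$ gives a model as in Section~\ref{sec:setting}, with horizon $41S/\beta=H$.

Fix a query $(s,\pi,h)$. We realize all models with the same clocks. For each $i<L$, run a virtual dial as if the counter were always $i$, drawing a fresh action from $\pi$ at every ring. It starts at $1$, or at $d$ if $s=(i,d)$. At each tick this produces a \emph{guess} $(d,a)$ for every $i$, and the guesses do not depend on the key. The actual dial is the virtual dial of the current counter. This gives the correct dynamics, because all dials are reset whenever the counter can change.

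Let $X_t$ and $Y_t$ be the counters in $M_\omega$ and $M_0$. The two answers agree whenever $X_h=Y_h$.

\paragraph{Blocks and Runs}
Let $v(z)$ be the exponent of $2$ in $z$. Set $\blk(z)=\{z,\dots,z+2^{v(z)}-1\}$ for $0<z<L$, $\blk(L)=\{L\}$ and $\blk(0)=\{0,\dots,L\}$. For $z\ge1$ we use two facts.
\begin{enumerate}
\item[(B1)] An eraser $j<v(z)$ maps $\blk(z)$ into itself. An eraser $j\ge v(z)$ maps all of it to a single point below $z$.
\item[(B2)] The counter can enter $\blk(z)$ only by advancing from $z-1$ to $z$.
\end{enumerate}
For (B2), note that if an eraser moves $x$ to $x'\in\blk(z)$, then $x\in\blk(x')\subseteq\blk(z)$.

A \emph{$j$-run} is a sequence of ticks $t_1<\dots<t_{2^j}$ such that, for each $i<2^j$, eraser $v(i)$ is silent on $(t_i,t_{i+2^{v(i)}})$. It \emph{ends} at $t_{2^j}$. The set of $j$-runs depends only on the ticks and on erasers $0,\dots,j-1$.

\begin{lemma}[Runs]\label{lem:runs}
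\leavevmode
\begin{enumerate}
\item[(a)] The expected number of $j$-runs ending in a set of times $U$ is at most $\delta^{j+1}|U|$.
\item[(b)] Let $y$ be a multiple of $2^j$. If $X_{t'}=y$ and $X$ advances to $y+2^j$ at a time $t>t'$, then there is a $j$-run in $(t',t]$, ending at $t$, whose $i$-th tick advances $X$ to $y+i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The intervals on which a given eraser must be silent are disjoint. The expected number is therefore
\[
\delta^{2^j}\int_{0<t_1<\dots<t_{2^j}\in U}\ \prod_{i<2^j}\exp\big(-\delta^{v(i)}(t_{i+2^{v(i)}}-t_i)\big)\,dt_1\cdots dt_{2^j}.
\]
Keep only the constraints $t_i<t_{i+2^{v(i)}}$ and $t_{2^j}\in U$, and integrate in the order $t_1,t_2,\dots$. The variable $t_i$ with $i<2^j$ contributes $\delta^{-v(i)}$. The claim follows from $\sum_{i=1}^{2^j-1}v(i)=2^j-1-j$.

(b) We use induction on $j$. The case $j=0$ is clear. For $j+1$, let $z=y+2^j$. The counter is in $\blk(z)$ just before $t$ and not at $t'$. By (B2), its last entrance before $t$ is an advance to $z$, at some time $t''$. By (B1), eraser $j$ is silent on $(t'',t)$. The $j$-runs obtained on $(t',t'']$ and $(t'',t]$ together form the required $(j+1)$-run.
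\end{proof}

\paragraph{Progress Is Invisible}
Consider the following events, where $0\le j<k$.
\begin{itemize}
\item $\mathcal A_j$: a $j$-run ends before the first ring of eraser $j$.
\item $\mathcal B_j(h)$: a $j$-run ends at some $t\le h$, and eraser $j$ is silent on $(t,h]$.
\item $\mathcal C_\omega(h)$: a $k$-run ends at some $t\le h$, eraser $k$ is silent on $(t,h]$, and for each $i<L$ the guess for $i$ at the $(i+1)$-st tick of the run is $\omega_i$.
\end{itemize}
Eraser $j$ is independent of the $j$-runs. By Lemma~\ref{lem:runs}(a), each of $\mathcal A_j$ and $\mathcal B_j(h)$ has probability at most $\delta^{j+1}/\delta^j=\delta$. The guesses along a $k$-run match at most one key, so the average probability of $\mathcal C_\omega(h)$ is at most $\delta^{k+1}/(\beta N)=1/N$.

We claim that $X_h=Y_h$ if none of these events occurs. First we show that $X_t\in\blk(Y_t)$ for all $t$. As long as this holds, (B1) shows that erasers preserve it, and that $X=Y$ immediately after each change of $Y$. So $X$ has visited the current value $y$ of $Y$. A first violation would be an advance to $y+2^{v(y)}$, with $0<y<L$. By Lemma~\ref{lem:runs}(b), a $v(y)$-run would end at that time. Digit $v(y)$ of $Y$ is still one, so eraser $v(y)$ has never rung. This would be the event $\mathcal A_{v(y)}$.

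Now let $y=Y_h$ and suppose that $X_h\ne y$. Let $j$ be the position of the leading binary digit of $X_h-y$. Then $y$ is a multiple of $2^{j+1}$, and $X_h\in\blk(y+2^j)$. After visiting $y$, the counter entered this block for the last time by an advance, and eraser $j$ has been silent since. By Lemma~\ref{lem:runs}(b), $\mathcal B_j(h)$ occurs if $j<k$, and $\mathcal C_\omega(h)$ occurs if $j=k$. This proves the claim.

Condition (i) of Lemma~\ref{lem:reduce} therefore holds with
\[
\kappa=2k\delta+1/N.
\]
For a start at $s_0$ we have $Y\equiv0$, and the last argument shows that $X_h=L$ implies $\mathcal C_\omega(h)$. Taking $h$ exponential with rate $\beta$ gives condition (ii).

\paragraph{The Key Opens the Lock}
Consider the policy that plays $a_i$ at $(i,d_i)$ and turns elsewhere. Let $\nu$ be the law of the state at an independent exponential time of rate $\beta$, starting from $s_0$. The value is $V=\nu(\text{goal})$. The law $\nu$ is also the stationary law of the chain with additional restarts at rate $\beta$, that is, with eraser $k$ at rate $2\beta$. Let $f_i$ be the stationary rate of advances to $i$ in this chain. Then
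\[
f_1=\delta\,\nu(0,d_0),\qquad f_L=2\beta V,\qquad f_{i+1}=f_ig_i\quad(0<i<L),
\]
where $g_i$ is the expected number of advances from $i$ during a sojourn in $\blk(i)$. Here we use (B2): every such sojourn begins with an advance to the state $(i,1)$.

Fix $0<i<L$, let $v=v(i)$, and start at $(i,1)$. The first ring $\zeta$ of an eraser $j\ge v$ is exponential with a rate $\mu\in[\delta^v,\delta^v/(1-\delta)]$, and is independent of the other clocks. Hence $g_i$ is $\delta/\mu$ times the probability that, just before $\zeta$, the sojourn is still in progress and the state is $(i,d_i)$. By (B1), (B2) and Lemma~\ref{lem:runs}(b), this can fail in only three ways.
\begin{itemize}
\item A $v$-run ends before $\zeta$. This has probability at most $\delta^{v+1}/\mu\le\delta$.
\item The event $\mathcal B_j(\zeta)$ occurs for some $j<v$. This has probability at most $(k-1)\delta$.
\item The dial clock has rung fewer than $W$ times since the last reset before $\zeta$, counting time $0$ as a reset. The time since that reset is exponential with rate at most $2$, so this has probability at most $2W/\lambda=1/(20L)$.
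\end{itemize}
With \eqref{eq:delta} we obtain $g_i\ge\delta^{1-v(i)}\big(1-\frac1{10L}\big)$. The last two estimates also apply from $s_0$, at an exponential time of rate $\beta$ and with all $j<k$. They give $\nu(0,d_0)\ge1-V-k\delta-\frac1{20L}\ge0.9-V$. Since $\sum_{i=1}^{L-1}(1-v(i))=k$,
\[
2\delta^{k+1}V=f_1\prod_{i=1}^{L-1}g_i\ \ge\ \delta\,(0.9-V)\cdot0.9\,\delta^k.
\]
Thus $V\ge0.81/2.9>1/4$, which is condition (iii).

Lemma~\ref{lem:reduce} now gives $B^*+8\ge\min\{1/(6k\delta),\,N/3\}$. The theorem follows from $1/\delta\ge(H/S)^{1/(k+1)}/7$ and $42k\le20\cdot4^k$. \qed

\subsection{Restricted Schedules: Proof of Theorem~\ref{thm:restricted}}\label{app:restricted}

We use the states $s_0=0,1,\dots,\ell$ and a goal. A key is a sequence of $\ell$ actions. Choose $\tau\ge1$, $b>0$ and $p\in(0,1]$ with
\begin{equation}\label{eq:plain}
b\ell\tau\le1,\qquad bpH\ge4.
\end{equation}
There are three independent Poisson clocks.
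\begin{itemize}
\item An \emph{entry} clock of rate $b$ moves $0$ to $1$.
\item A \emph{step} clock of rate $1/\tau$ moves $i\in\{1,\dots,\ell\}$ forward if the action is $\omega_i$, and to $0$ otherwise. Moving forward from $i<\ell$ leads to $i+1$. Moving forward from $\ell$ leads to the goal with probability $p$, and to $0$ otherwise.
\item A \emph{leak} clock of rate $1/H$ moves the goal to $0$.
\end{itemize}
In $M_0$ entries have no effect, and a step moves each of $1,\dots,\ell$ to $0$.

Under the correct policy, the mean time from $0$ to the goal is $(1/b+\ell\tau)/p\le H/2$. The value at the goal is at least $1/2$. By Jensen's inequality, the value at $0$ is at least $e^{-1/2}/2>1/4$, which is condition (iii) of Lemma~\ref{lem:reduce}.

Couple the models through the clocks. The answers to a query $(s,\pi,h)$ can differ only in the following cases.
\begin{enumerate}
\item An entry is followed by fewer than $\ell$ steps before time $h$. This has probability at most $b\ell\tau$.
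\item A pass begun by an entry reaches the goal, and no leak follows before time $h$. Averaged over keys, such arrivals have intensity at most $bpA^{-\ell}\le H^{-2}$. The average probability is therefore at most $1/H$.
\item We have $s\in\{1,\dots,\ell\}$, and the initial pass reaches the goal. This has probability at most $p$.
\item We have $s\in\{1,\dots,\ell\}$, and fewer than $\ell$ steps occur by time $h$. For $h\ge4\ell\tau$, this has probability at most $2^\ell\,\E\,2^{-\mathrm{Poi}(4\ell)}=2^\ell e^{-2\ell}\le1/H$.
\end{enumerate}
The second estimate also gives condition (ii) for every $\kappa\ge1/H$. In addition, the answers agree unless an entry or a step occurs, which has probability at most $2h/\tau$.

(a) We may assume $H\ge4\ell$. Take $\tau=p=1$ and $b=4/H$. In $M_0$ the learner never leaves state $0$, so only cases 1 and 2 arise. Apply Lemma~\ref{lem:reduce} with $\kappa=(4\ell+1)/H$.

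(b) Let $\Gamma=H^{1/(m+1)}$ and $\delta=4\ell/\Gamma$. We may assume $\delta\le1$. The $m+1$ intervals
\[
I_i=(\delta\Gamma^i,\delta\Gamma^{i+1})\quad(0\le i<m),\qquad I_m=(\delta\Gamma^m,\infty)
\]
are disjoint, so some $I_i$ contains no allowed step-size. Set $\tau=\Gamma^i$. If $i<m$, take $b=\delta/(\ell\tau)$ and $p=\delta$. If $i=m$, take $b=1/(\ell\tau)$ and $p=1$. In both cases \eqref{eq:plain} holds.

An allowed step-size with $h\le\delta\tau$ gives distance at most $2\delta$. Any other allowed step-size has $i<m$ and $h\ge4\ell\tau$, and the four cases then sum to at most $2\delta+2/H\le4\delta$. Apply Lemma~\ref{lem:reduce} with $\kappa=4\delta$. \qed

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Logarithms without a subscript are natural. Note that $\log H\ge x$. For the upper bound take $k=\lfloor\log_2(x/\log^2x)\rfloor$. Theorem~\ref{thm:upper} gives
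\[
\log B^*\le\frac{C\log H}{\log^2x}+\frac{\log H}{k}+2\log\frac1\eps=(1+o(1))\frac{\log H}{\log_2x}.
\]

For the lower bound choose $k$ with $x/4<2^k\le x/2$. Since $A^S\ge H$, we have $S\ge x$, so Theorem~\ref{thm:lower} applies. As $\log S\le(\log H)/x$, the logarithm of the first term of the minimum is $(1-o(1))\log H/\log_2x$.

For the second term, $W\ge S/2^k-1\ge S/x$, and so $W(A-1)\ge y:=SA/(2x)$. Using $A^S\ge H$ again,
\[
y\ge\frac{A\log(SA)}{2\log A}\ge\log x\to\infty.
\]
Since $\log H=x\log(2xy)$,
\[
\frac{\log H/\log x}{2^k\log(W(A-1))}\le\frac4{\log y}+\frac{4\log(2y)}{\log x\,\log y}\to0.
\]
The second term is therefore eventually the larger one, which proves the lower bound. The last assertion follows from $\log x=\log\log H-\log\log(SA)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trade}]
The upper bound is Theorem~\ref{thm:upper} with $k=\lceil1/\alpha\rceil$. For the lower bound take $k=\lfloor1/\alpha\rfloor-2$, $S=2^k+1$ and $H=SA^{(k+1)2^k}$, and let $A\to\infty$. Theorem~\ref{thm:lower} gives $B^*=\Omega(A^{2^k})$. Hence
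\[
d(\alpha)\ge2^k\big(1-\alpha(k+1)\big)\ge\alpha2^k\ge\tfrac\alpha8\,2^{1/\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:discrete}]
Put $Q^a=P^a-I$. Then $(I-\tau Q^\pi)^{-1}$ is the transition matrix after a geometric number of steps, supported on $\{0,1,\dots\}$ and with mean $\tau$. The discrete-time value is $(I-HQ^\pi)^{-1}r^\pi$. Our algorithm uses only samples from these matrices, so Theorem~\ref{thm:upper} carries over.

For the lower bound, let $Q^a$ be the generators of the counter lock before rescaling, now with $\delta=(41S/H)^{1/(k+2)}$. As before we may assume \eqref{eq:delta}. The matrices $U^a=I+Q^a/(41S)$ are stochastic. Set $P^a=(1-\delta)I+\delta U^a$. Then $H(P^a-I)=Q^a/\beta$, so all values are unchanged. Moreover,
\[
(P^\pi)^h=\E\,(U^\pi)^{\mathrm{Bin}(h,\delta)},\qquad e^{h\delta Q^\pi/(41S)}=\E\,(U^\pi)^{\mathrm{Poi}(h\delta)}.
\]
The total variation distance between $\mathrm{Bin}(h,\delta)$ and $\mathrm{Poi}(h\delta)$ is at most $\delta$ for every $h$ \cite{bh}. Lemma~\ref{lem:reduce} therefore applies with $\kappa=(2k+2)\delta+1/N$. The stated bound follows from $1/\delta\ge(H/S)^{1/(k+2)}/4$ and $24(k+1)\le20\cdot4^k$. Replacing $k+1$ by $k+2$ does not affect the proof of Corollary~\ref{cor:main}.
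\end{proof}

\end{document}
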